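# Performative Reinforcement Learning with Function Approximation and Multiple Learners: An Exact Threshold for Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *performative reinforcement learning* when the value class does not fit the environment exactly. Mandal and Radanović (2025) proved that regularized retraining converges for one learner in an exactly linear MDP, and left nonlinear approximation and multiple learners open. Both extensions create a new feedback loop, because an inexact fit depends on the policy that collected its data. We determine the strength of this loop. Suppose $n$ independent learners use convex value classes and Boltzmann policies with temperatures $\tau_i$. Let $\varepsilon_i$ be the sensitivity of learner $i$'s reward, $\eta_i$ its approximation error, and $\gamma$ the discount factor. If
$$\sum_i\Big(\frac{\varepsilon_i+\eta_i}{\tau_i}\Big)^2<(1-\gamma)^2,$$
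then, under a coverage condition, the stable solution is unique and an anchored form of retraining converges to it in the last iterate. The threshold involves neither the dimension nor the coverage constant, and the sample complexity does not depend on the number of states. For every choice of constants with positive $\eta_i$ and the inequality reversed, uniqueness can fail and finding a stable solution is PPAD-hard. The convergence theorem also allows performative transitions.

## 1 INTRODUCTION

A deployed reinforcement learning system is usually retrained on data that it helped to create. Mandal, Triantafyllou and Radanović (2023) model this by letting the rewards and transitions of a Markov decision process (MDP) respond to the deployed policy. They seek a *performatively stable* policy, one that retraining leaves in place. Mandal and Radanović (2025) extend the theory to linear MDPs. They close by asking about existence and last-iterate convergence under nonlinear function approximation, and about independent retraining by several learners.

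Their finite-sample method reads the environment through least-squares coefficients computed from on-policy data. In an exactly linear MDP, these coefficients do not depend on the sampling distribution. With inexact features they do, so the fitted model responds to the policy even if the world does not. Other learners have the same effect, since their actions are variables missing from the regression. This suggests the following question.

> How much regularization is needed for a stable policy to be unique and efficiently learnable when the environment reacts, the value class is inexact, and other agents are learning too?

Treating approximation error as noise does not answer this question. It only confines the iterates to a region, in which they may oscillate forever. Nor does a direct Lipschitz bound on the retraining map, because that bound deteriorates with the conditioning of the features. Our contributions are as follows.

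1. We identify a dimension-free *feedback gain* $\Gamma$. When $\Gamma<1$, the stable solution is unique and anchored retraining converges to it from any starting point (Theorem 1). The value classes may be any compact convex sets satisfying a coverage condition. We assume neither realizability nor closure under the Bellman operator.
2. We bound the unregularized stability gap of the limit (Theorem 2) and give a finite-sample guarantee (Theorem 3).
3. We show that the threshold is exact when transitions are fixed. For every $\Gamma>1$, and however the gain is divided among learners with positive approximation errors, the problem is PPAD-hard (Theorem 4). Thus, in the worst case, approximation error and reward performativity are interchangeable one for one.
4. We apply the results to performative linear MDPs, ordinary MDPs and general-sum stochastic games. In an ordinary MDP, the critical temperature of on-policy soft fitted $Q$-iteration is $\eta/(1-\gamma)$.

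### 1.1 Related Work

**Performative Prediction.** Perdomo et al. (2020) introduced performative stability and the contraction analysis of retraining. Mofakhami et al. (2023) measure sensitivity by $\chi^2$-divergence and work with convex function classes, as we do. Anagnostides et al. (2026) prove PPAD-hardness just beyond the contraction threshold. We borrow their idea of hiding a hard problem in a small perturbation of a marginally stable map.

**Performative Reinforcement Learning.** The two papers discussed above assume an exact model class and use a quadratic regularizer, whereas we use entropy. Mandal (2026), following Farina and Perdomo (2026), studies stable *mixtures* in tabular MDPs and games. We seek a single policy for each learner.

**On-Policy Control with Function Approximation.** Contraction in the on-policy norm goes back to Tsitsiklis and Van Roy (1997). Existence of fixed points by Brouwer's theorem is due to de Farias and Van Roy (2000). Perkins and Precup (2002), Melo et al. (2008) and Zou et al. (2019) prove convergence of SARSA-type methods when the policy has a small enough Lipschitz constant. Their conditions depend on the conditioning of the features and do not improve as the features become accurate. Zhang et al. (2023) note that such conditions can force nearly uniform policies, and prove convergence to a region without them. These papers use unregularized backups, while we use the soft backup of Asadi and Littman (2017).

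The closest analysis is that of van der Laan and Kallus (2026). For one learner in a fixed MDP, they show that occupancy-weighted soft fitted $Q$-iteration contracts locally, and they globalize this by annealing the temperature. They obtain exact convergence when the soft-optimal $Q$-function is realizable, and convergence to a neighborhood otherwise. We share their plan of local contraction followed by continuation, and we use a version of their interpolation assumption. Our new step is a sharp bound on the feedback that passes through the regression weights when the residual is not zero.

**Stochastic Games.** Uniqueness of logit equilibria at high temperature is classical (McKelvey and Palfrey, 1995). Our lower bound is built from copies of the Curie–Weiss equation $w=c\tanh w$, whose use for interacting choices is familiar from Brock and Durlauf (2001).

## 2 MODEL

The state space $S$ is finite but arbitrarily large. The starting distribution is $\rho$, the discount factor is $\gamma\in(0,1)$, and we write $h=1-\gamma$. There are $n\ge1$ learners with finite action sets $A_i$, and $A=\prod_iA_i$. Deploying a joint policy $\pi$ induces an environment $M(\pi)$ with transitions $P_\pi$ and mean rewards $r_{i,\pi}:S\times A\to\mathbb R$. The normalized occupancy measure of $\pi'$ in $M(\pi)$ is
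$$d^{\pi'}_\pi(s,a)=h\sum_{k\ge0}\gamma^k\Pr(s_k=s,\ a_k=a).$$
We write $\|\cdot\|_q$ for the $L^2(q)$ norm and $\chi(q'\|q)=\|q'/q-1\|_q$, which is infinite unless $q'\ll q$. By Cauchy–Schwarz,
$$|\mathbb E_{q'}U-\mathbb E_qU|\le\chi(q'\|q)\,\|U\|_q.\tag{1}$$

**Value Classes and Policies.** Learner $i$ has a nonempty compact convex class $\mathcal F_i$ of functions on $S\times A_i$. These functions may depend on the state only through features or a private observation. Let $\mathcal F=\prod_i\mathcal F_i$. Given a temperature $\tau_i>0$ and an optional exploration rate $\xi\in[0,1)$, define
$$\pi_{f_i}(a|s)=(1-\xi)\frac{e^{f_i(s,a)/\tau_i}}{\sum_be^{f_i(s,b)/\tau_i}}+\frac{\xi}{|A_i|},\qquad V_{f_i}(s)=(1-\xi)\tau_i\log\mathbb E_b\,e^{f_i(s,b)/\tau_i}+\xi\,\mathbb E_bf_i(s,b),$$
where $\mathbb E_b$ is the uniform average over $A_i$. A profile $f\in\mathcal F$ deploys the product policy $\pi_f$, and we put $d_f=d^{\pi_f}_{\pi_f}$.

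We measure profiles in units of temperature:
$$\|g\|_d^2=\sum_i\|g_i\|_d^2/\tau_i^2,\qquad\|g\|_\infty=\sum_i\|g_i\|_\infty/\tau_i.$$
Note that $\|g\|_d\le\|g\|_\infty$. Fix $R\ge1$ such that learner $i$'s realized rewards and all functions in $\mathcal F_i$ are bounded in absolute value by $R\tau_i$.

**Retraining.** Let $T_i^\pi f_i=r_{i,\pi}+\gamma P_\pi V_{f_i}$, which is a function on $S\times A$. After $f$ is deployed, each learner regresses its target $y_{i,f}=T_i^{\pi_f}f_i$ on its own class:
$$F_i(f)=\arg\min_{u\in\mathcal F_i}\|u-y_{i,f}\|_{d_f}.\tag{2}$$

**Definition 1 (Stable Solution).** A profile $f$ is *stable* if $F(f)=f$.

Suppose $n=1$, $\xi=0$ and the fit is exact. Then stability says that $\pi_f$ maximizes the entropy-regularized value in $M(\pi_f)$, which is regularized performative stability. For linear classes with inactive constraints, $F(f)=f$ is the on-policy projected Bellman equation.

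**Definition 2 (Approximation Error).** Let $e_{i,f}=y_{i,f}-F_i(f)$ be the residual. Learner $i$ has *approximation error at most* $\eta_i$ if
$$\|e_{i,f}\cdot(u-u')\|_{d_f}\le\eta_i\|u-u'\|_{d_f}\qquad\text{for all }f\in\mathcal F\text{ and }u,u'\in\mathcal F_i.$$

Any uniform bound on $|e_{i,f}|$ is a valid $\eta_i$, but much less is needed. For linear features it suffices that $\mathbb E_{d_f}[e_{i,f}^2\phi\phi^\top]\preceq\eta_i^2\,\mathbb E_{d_f}[\phi\phi^\top]$. For state aggregation, where the fit is the mean of each cell, one can take the largest standard deviation of the target within a cell. When $n>1$, the residual includes the effect of the other learners' actions.

## 3 REPEATED RETRAINING

We make two assumptions.

**Assumption 1 (Sensitivity).** For $f,f'\in\mathcal F$, write $\pi=\pi_f$, $\pi'=\pi_{f'}$ and $\Delta=\chi(d_\pi^{\pi'}\|d_f)$. Then

- (a) $\|T_i^{\pi'}f_i'-T_i^\pi f_i'\|_{d_f}\le\varepsilon_i\Delta$ for every $i$;
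- (b) $\chi(P_{\pi'}(\cdot|s,a)\,\|\,P_\pi(\cdot|s,a))\le\varepsilon_P\Delta$ for every $(s,a)$.

If all residuals vanish identically, part (b) is not required and we set $\varepsilon_P=0$.

Since $\|q'-q\|_2\le\|q'-q\|_1\le\chi(q'\|q)$, part (a) follows from Lipschitz conditions of the usual kind. If rewards are $L_r$-Lipschitz in the supremum norm and transitions are $L_P$-Lipschitz in $\ell_1$, as functions of the occupancy measure, then $\varepsilon_i=L_r+\gamma R\tau_iL_P$ works.

**Assumption 2 (Coverage).** There is a function $\psi$ with $0<\psi(x)\le x$ such that, for all $x>0$ and $f,u,u'\in\mathcal F$,
$$\|u-u'\|_{d_f}\le\psi(x)\quad\Longrightarrow\quad\|u-u'\|_\infty\le x.$$

This makes the minimizer in (2) unique. For linear classes whose on-policy covariances satisfy $\phi^\top\Sigma^{-1}\phi\le B^2$, we may take $\psi(x)=x/(B\sqrt n)$. Interpolation inequalities give polynomial $\psi$ for standard Hölder, Sobolev and kernel classes (see van der Laan and Kallus, 2026). If $\xi>0$, then $d_f(s,a_i)\ge h\xi\rho(s)/|A_i|$, so it is enough to check coverage under one fixed distribution.

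Put $C=1+\varepsilon_P/\sqrt h$ and define the **feedback gain**
$$\Gamma=\frac1{1-\gamma}\left(\sum_{i=1}^n\Big(\frac{\varepsilon_i+C\eta_i}{\tau_i}\Big)^2\right)^{1/2}.\tag{3}$$

Algorithm 1 retrains toward an anchor whose weight is gradually removed, in the manner of Halpern (1967). The learners share only the schedule.

> **Algorithm 1: Anchored Retraining**
>
> 1. Choose any $f^0\in\mathcal F$ and set $f\leftarrow f^0$.
> 2. For $j=1,\dots,J$, repeat the following $N$ times:
>    - Deploy $\pi_f$. Each learner computes an estimate $\hat u_i\in\mathcal F_i$ of $F_i(f)$.
>    - Each learner sets $f_i\leftarrow(1-j/J)f_i^0+(j/J)\hat u_i$.
> 3. Return the last $f$.

For $\Gamma<1$ and a target accuracy $\delta$, set
$$\kappa=\frac{h(1-\Gamma)}4,\qquad\omega=\frac{h(1-\Gamma)}{100C},\qquad L=2+\frac{5nRC}h,$$
$$r_0=\frac{\psi(\omega)}L,\qquad r_1=\psi(r_0),\qquad r_2=\psi(r_1/2),\qquad r_3=\min\{r_2,\psi(\delta)\},$$
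$$J=\Big\lceil\frac{2nR}{\kappa r_2}\Big\rceil,\qquad N=\Big\lceil\frac1\kappa\ln\frac{2r_1}{r_3}\Big\rceil.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then a stable solution exists. If $\Gamma<1$, the following also hold.*

1. *The stable solution $f^\star$ is unique.*
2. *If every estimate satisfies $\|\hat u-F(f)\|_\infty\le\kappa r_3/2$, then Algorithm 1 returns $f$ with $\|f-f^\star\|_\infty\le\delta$.*
3. *From that output, $k$ further exact steps $f\leftarrow F(f)$ give $\|f-f^\star\|_{d_{f^\star}}\le(1-\kappa)^kr_3$.*

The proof is in Appendix A. We explain here where the threshold comes from. Take one learner, perturb $f$ by a small $g$, and let $d=d_f$. Let $\bar g(s)$ and $\sigma(s)$ be the mean and standard deviation of $g(s,\cdot)$ under the current policy, so that
$$\|g\|_d^2=\|\bar g\|_d^2+\|\sigma\|_d^2.$$
To first order, the two components act through separate channels. The mean changes the Bellman target but not the policy, and its effect is at most $\sqrt\gamma\|\bar g\|_d$. The fluctuation changes the policy but not the soft value. It moves the occupancy measure by at most $\|\sigma\|_d/(\tau\sqrt h)$ in $\chi$-distance, and each unit of this movement shifts the fit by at most $\varepsilon+C\eta$. The total first-order change is therefore at most
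$$\sqrt\gamma\,\|\bar g\|_d+\Gamma\sqrt{1-\gamma}\,\|\sigma\|_d\ \le\ \sqrt{\gamma+(1-\gamma)\Gamma^2}\;\|g\|_d.$$
This is a contraction when $\Gamma<1$. The norm changes with $f$, however, so Banach's theorem does not apply. Anchoring keeps the iterates near a path along which the local contractions can be chained, and following that path backwards proves uniqueness.

The proof needs the constants $\eta_i$ only at solutions of $f=(1-t)f^0+tF(f)$ with $t\in[0,1]$. The fit may be poor on the rest of the class.

### 3.1 Approximating the Unregularized Objective

At a stable solution $f^\star$, freeze the environment and the other learners. Learner $i$ then faces an ordinary MDP. Let $\bar y_i(s,a_i)$ be the average of $y_{i,f^\star}$ over the others' actions, and let $\zeta_i=\|\bar y_i-f_i^\star\|_\infty$.

**Theorem 2.** *In this MDP, and from every state, no policy improves on the unregularized value of $\pi_{f_i^\star}$ by more than*
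$$\frac{2\zeta_i+\tau_i\log|A_i|+2\xi\|f_i^\star\|_\infty}{1-\gamma}.$$

The proof is in Appendix B. The bound shows why the smallest admissible temperature matters.

## 4 FINITE SAMPLE SETTING

**Data.** Each deployment produces $m$ independent tuples. In each tuple $(s,a)\sim d_f$, and the rewards and the next state $s'$ are drawn from $M(\pi_f)$. Learner $i$ uses only $(s,a_i,r_i,s')$. It chooses $\hat u_i$ to minimize the empirical mean of
$$\big(u(s,a_i)-r_i-\gamma V_{f_i}(s')\big)^2$$
over $u\in\mathcal F_i$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\Gamma<1$. Let $e_0=\psi(\kappa r_3/2)$, and suppose each $\mathcal F_i/\tau_i$ contains a supremum-norm net of radius $e_0^2/(24nR)$ and size at most $\mathcal N$. If*
$$m\ge\frac{250\,nR^2}{e_0^2}\ln\frac{nJN\mathcal N}{\delta_0},$$
*then with probability at least $1-\delta_0$, Algorithm 1 returns $f$ with $\|f-f^\star\|_\infty\le\delta$.*

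The proof is in Appendix C. Consider $D$-dimensional linear classes with coverage constant $B$. Up to logarithmic factors, the total number of samples is
$$\mathrm{poly}\Big(n,D,B,R,C,\frac1{1-\gamma},\frac1{1-\Gamma}\Big)\cdot\frac1{\delta^2},$$
and the number of deployments is logarithmic in $1/\delta$. When the parameters range over a box, each update is a convex quadratic program in $D$ variables. The running time is then polynomial in these quantities and $\sum_i|A_i|$. The sample complexity also stays polynomial for nonlinear classes with polynomial $\psi$ and polynomial metric entropy.

## 5 HARDNESS ABOVE THE THRESHOLD

We now take $\xi=0$ and fixed transitions, so that $C=1$.

**Theorem 4.** *Fix $n\ge1$ and rational constants $\gamma\in(0,1)$, $\tau_i>0$, $\eta_i>0$ and $\varepsilon_i\ge0$ such that*
$$\sum_i\Big(\frac{\varepsilon_i+\eta_i}{\tau_i}\Big)^2>(1-\gamma)^2.$$
*There is a constant $\delta>0$ for which it is PPAD-hard to find $f$ with $\|F(f)-f\|_\infty\le\delta$, or to find $f$ within $\delta$ of a stable solution. This holds for explicitly given instances in which*

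- *each learner has two actions and a $D$-dimensional linear class with parameters in a box, and the box constraint is never active;*
- *transitions are fixed, and rewards are affine in the policy (and fixed if every $\varepsilon_i=0$);*
- *the approximation errors are at most $\eta_i$, Assumption 1 holds with $\varepsilon_i$, and Assumption 2 holds with $\psi(x)=x/\sqrt{2nD}$.*

*Moreover, one such instance with $D=1$ has at least three stable solutions.*

The proof is in Appendix D. It uses $D$ copies of a small MDP in which an early decision determines the features of all later states. We tune each copy so that its linear feedback is exactly critical, which leaves only a cubic restoring force. A weak input then produces a response proportional to its cube root. Bootstrapping across rare transitions supplies directed links between the copies, and the cube roots amplify these signals enough to implement logic gates.

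The construction uses signed features, but the same scale appears for state aggregation. Take one learner and two cells, $+$ and $-$. With probability $1/2$, start at a state whose action $\pm$ belongs to cell $\pm$ and leads to an absorbing state of that cell, with reward $\eta$ throughout. With probability $1/4$ each, start at an absorbing state of cell $\pm$ with reward $-\eta$. The approximation error is at most $\eta$. If $x$ is the mean action, stability gives the cell values $\pm\eta x/(h(2\pm x))$, and hence
$$x=\tanh\frac{2\eta x}{\tau h(4-x^2)}.$$
This equation has at least three solutions when $\eta>2\tau h$.

## 6 APPLICATIONS

**Performative Linear MDPs.** Let $n=1$, and suppose every $M(\pi)$ is linear in the same features, with rewards bounded by $r_{\max}$. Let $\mathcal F$ consist of the linear functions bounded by $r_{\max}/h$. Every target lies in $\mathcal F$, so all residuals vanish. Under Assumptions 1(a) and 2, Theorems 1 and 3 apply whenever
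$$\tau>\varepsilon/(1-\gamma).$$

Mandal and Radanović (2025) need an upper bound on the transition sensitivity regardless of the regularization strength. Their Assumption 3 also makes the feature map injective on occupancy measures. With fixed transitions and a fully supported $\rho$, those measures form a polytope of dimension $|S|(|A|-1)$, so injectivity forces $D\ge|S|(|A|-1)$. We need neither restriction. On the other hand, our coverage condition concerns all feature directions, while theirs concerns one.

**Ordinary MDPs.** Let $n=1$ and $\varepsilon=\varepsilon_P=\xi=0$. Theorems 1, 3 and 4 show that the critical temperature, for both uniqueness and tractability, is
$$\tau_c=\frac{\eta}{1-\gamma}.$$
Suppose $\eta$ also bounds the residuals uniformly at $\tau=2\tau_c$. By Theorem 2, the limit policy is then $O(\eta\log|A|/(1-\gamma)^2)$-optimal. Up to the factor $\log|A|$, this is the order of the classical guarantee for approximate value iteration (Bertsekas and Tsitsiklis, 1996), whose iterates need not converge. So the smoothing needed for convergence vanishes with the approximation error and costs little in the worst-case bound.

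**Stochastic Games.** Consider a fixed $n$-player general-sum game with rewards in $[0,1]$, a fully supported $\rho$, $\xi=0$ and a common temperature $\tau$. Let $\mathcal F_i$ contain all functions $S\times A_i\to[0,1/h]$. The fit averages over the other players' actions, so stable solutions correspond to stationary entropy-regularized Nash equilibria. Targets lie in $[0,1/h]$, so we may take $\eta_i=1/(2h)$. The equilibrium is therefore unique, and independent anchored retraining finds it, whenever
$$\tau>\frac{\sqrt n}{2(1-\gamma)^2}.$$
In this range $d_f(s,a_i)\ge e^{-2}h\rho(s)/|A_i|$, so Assumption 2 holds with a constant that does not involve the number of joint actions. No potential or zero-sum structure is needed. For comparison, Mandal and Radanović (2025) obtain sensitivity bounds exponential in the number of agents for their different model of correlated followers.

## 7 CONCLUSION

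Reward performativity, approximation error and the presence of other learners combine into one feedback gain. Below gain one, the stable solution is unique and learnable. Above gain one, finding it is PPAD-hard.

Several questions remain. We do not settle the case $\Gamma=1$, and we do not claim that the factor $C$ for performative transitions is optimal. For state aggregation, the uniqueness threshold is determined only up to a factor of two. It would also be useful to reach the threshold without coverage, and to treat nonconvex classes.

## REFERENCES

- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- K. Asadi and M. Littman. An alternative softmax operator for reinforcement learning. ICML, 2017.
- D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
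- W. Brock and S. Durlauf. Discrete choice with social interactions. *Review of Economic Studies*, 2001.
- D. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.*, 2000.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS, 2022.
- G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.
- W. S. Lee, P. Bartlett and R. Williamson. The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory*, 1998.
- D. Mandal. Local and global stability in performative reinforcement learning. arXiv:2609.06467, 2026.
- D. Mandal and G. Radanović. Performative reinforcement learning with linear Markov decision process. AISTATS, 2025 (arXiv, November 2024).
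- D. Mandal, S. Triantafyllou and G. Radanović. Performative reinforcement learning. ICML, 2023.
- R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.
- F. Melo, S. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. ICML, 2008.
- M. Mofakhami, I. Mitliagkas and G. Gidel. Performative prediction with neural networks. AISTATS, 2023.
- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. ICML, 2020.
- T. Perkins and D. Precup. A convergent form of approximate policy iteration. NeurIPS, 2002.
- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
- L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927, 2026.
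- S. Zhang, R. Tachet des Combes and R. Laroche. On the convergence of SARSA with linear function approximation. ICML, 2023.
- S. Zou, T. Xu and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. NeurIPS, 2019.

# APPENDIX

Dividing $r_i$, $\mathcal F_i$, $\varepsilon_i$, $\eta_i$ and $\tau_i$ by $\tau_i$ leaves the policies and $\Gamma$ unchanged. In Appendices A, C and D we therefore take every $\tau_i=1$.

## A PROOF OF THEOREM 1

Fix $f,f'\in\mathcal F$ and write
$$g=f'-f,\qquad b=\|g\|_\infty,\qquad\pi=\pi_f,\qquad\pi'=\pi_{f'},\qquad d=d_f,\qquad d'=d_{f'}.$$
Let $\bar g_i(s)$ and $\sigma_i(s)$ be the mean and standard deviation of $g_i(s,\cdot)$ under $\pi_{f_i}(\cdot|s)$. Put $\sigma^2=\sum_i\sigma_i^2$. Then $\sigma\le b$ and
$$\|g\|_d^2=\|\bar g\|_d^2+\|\sigma\|_d^2.\tag{4}$$

### A.1 Policies, Occupancy Measures and Fits

**Lemma 1.** *If $b\le1/100$, then at every state*
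$$\pi'/\pi\le1+2.1b,\qquad\chi(\pi'(\cdot|s)\|\pi(\cdot|s))\le(1+2.1b)\,\sigma(s),\qquad|V_{f_i'}-V_{f_i}-\bar g_i|\le b\,\sigma_i.$$

*Proof.* Fix $i$ and $s$. Let $b_i=\|g_i\|_\infty$, and let $p,p'$ be the softmax parts of learner $i$'s two policies. Put $x=g_i-\mathbb E_pg_i$, so that $|x|\le2b_i$ and $\mathbb E_pe^x\ge1$. We have
$$p'/p=e^x/\mathbb E_pe^x=e^{g_i}/\mathbb E_pe^{g_i}\le e^{2b_i}.$$
Mixing with the uniform distribution preserves this bound. Multiplying over learners gives $\pi'/\pi\le e^{2b}\le1+2.1b$.

The exponential is $e^{2b}$-Lipschitz on the range of $x$, so $\chi^2(p'\|p)\le\mathrm{Var}_p(e^x)\le e^{4b}\mathrm{Var}_p(g_i)$. Let $\chi_i$ be the $\chi$-distance between learner $i$'s two policies at $s$. Since $\pi_{f_i}\ge(1-\xi)p$,
$$\chi_i^2\le(1-\xi)\chi^2(p'\|p)\qquad\text{and}\qquad(1-\xi)\mathrm{Var}_p(g_i)\le\sigma_i^2.$$
Thus $t=\sum_i\chi_i^2\le e^{4b}\sigma^2$. For product distributions, $\chi^2=\prod_i(1+\chi_i^2)-1\le te^t$. Hence
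$$\chi\le\sigma\exp(2b+e^{4b}b^2/2)\le(1+2.1b)\sigma.$$

Finally, $V_{f_i'}-V_{f_i}-\bar g_i=(1-\xi)\log\mathbb E_pe^x$. This is nonnegative. By Taylor's theorem it is at most $\frac12e^{2b}(1-\xi)\mathrm{Var}_p(g_i)\le\sigma_i^2\le b\sigma_i$. ∎

**Lemma 2.** *Let $K,K'$ be Markov kernels from $\{\varnothing\}\cup(S\times A)$ to $S\times A$. Define distributions $q,q'$ by $q=\nu K$ and $q'=\nu'K'$, where $\nu=h\delta_\varnothing+\gamma q$ and $\nu'=h\delta_\varnothing+\gamma q'$. Let $k(x)=\chi(K'(x,\cdot)\|K(x,\cdot))$. If $\max k<\sqrt h$, then*
$$\chi(q'\|q)\le\frac{\|k\|_\nu}{\sqrt h-\max k}.$$

*Proof.* Since $k$ is finite, every pair reachable from $\varnothing$ under $K'$ is reachable under $K$. Hence $X=\chi(q'\|q)$ is finite. Put $\ell=\nu'/\nu$, so that $\|\ell-1\|_\nu^2=\gamma X^2$. Draw $Z^-\sim\nu$ and $Z\sim K(Z^-,\cdot)$. Then $Z\sim q$ and
$$\frac{q'(Z)}{q(Z)}=\mathbb E\Big[\ell(Z^-)\frac{K'(Z^-,Z)}{K(Z^-,Z)}\,\Big|\,Z\Big].$$
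Jensen's inequality gives
$$1+X^2\le\mathbb E_\nu[\ell^2(1+k^2)]=1+\gamma X^2+\|\ell k\|_\nu^2.$$
Therefore $\sqrt hX\le\|\ell k\|_\nu\le\|k\|_\nu+X\max k$. ∎

**Lemma 3.** *Put $\theta=Cb/\sqrt h$ and $v=\|\sigma\|_d/\sqrt h$, and suppose $\theta\le1/100$. Then $\Delta=\chi(d_\pi^{\pi'}\|d)\le(1+4\theta)v$. Under Assumption 1(b), also $\chi(d'\|d)\le(1+9\theta)Cv$.*

*Proof.* Let $K(x;s,a)=P_\pi(s|x)\pi(a|s)$, with the convention that the next state from $\varnothing$ has law $\rho$ in every environment. The distribution $q$ of Lemma 2 is then $d$.

First let $K'$ use $P_\pi$ and $\pi'$. The state marginal of $\nu K$ is that of $d$. Since $b\le\theta\sqrt h$, Lemma 1 gives
$$\|k\|_\nu\le(1+2.1\theta)\sqrt h\,v,\qquad\max k\le(1+2.1\theta)b\le1.03\,\theta\sqrt h.$$
By Lemma 2, $\Delta\le(1+2.1\theta)v/(1-1.03\theta)\le(1+4\theta)v$.

Next let $K'$ use $P_{\pi'}$ and $\pi'$. We have
$$K'/K-1=(\pi'/\pi-1)+(\pi'/\pi)(P_{\pi'}/P_\pi-1).$$
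So each $k(x)$ exceeds its previous value by at most $(1+2.1\theta)\varepsilon_P\Delta\le(1+7\theta)\varepsilon_Pv$. Using $v\le b/\sqrt h$, we obtain
$$\|k\|_\nu\le(1+7\theta)\sqrt h\,Cv,\qquad\max k\le(1+7\theta)Cb\le1.07\,\theta\sqrt h.$$
Lemma 2 gives $\chi(d'\|d)\le(1+7\theta)Cv/(1-1.07\theta)\le(1+9\theta)Cv$. ∎

**Lemma 4.** *Let $z_i=F_i(f')-F_i(f)$. If $d'\ll d$, then*
$$\|z_i\|_d\le\|y_{i,f'}-y_{i,f}\|_d+(\eta_i+2\|z_i\|_\infty)\,\chi(d'\|d).$$

*Proof.* Drop the index $i$. Write $Y=y_{f'}-y_f$ and $e=e_f$, so that $e_{f'}=e+Y-z$. The optimality conditions for projection onto a convex set give $\mathbb E_d[ze]\le0$ and $\mathbb E_{d'}[ze_{f'}]\ge0$. Hence, by (1),
$$\|z\|_d^2=\mathbb E_d[zY]+\mathbb E_d[ze]-\mathbb E_d[ze_{f'}]\le\|z\|_d\|Y\|_d+\chi(d'\|d)\,\|ze_{f'}\|_d.$$
If $\|z\|_d\le\|Y\|_d$, there is nothing to prove. Otherwise Definition 2 at $f$ gives
$$\|ze_{f'}\|_d\le\eta\|z\|_d+\|z\|_\infty(\|Y\|_d+\|z\|_d)\le(\eta+2\|z\|_\infty)\|z\|_d.$$
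Divide by $\|z\|_d$. ∎

### A.2 Local Contraction

**Lemma 5.** *The map $F$ is continuous. If $\Gamma<1$ and $\|f'-f\|_\infty\le r_0$, then*
$$\|F(f')-F(f)\|_{d_f}\le(1-\kappa)\|f'-f\|_{d_f}.$$

*Proof.* Suppose $\theta\le1/100$. For a function $U$ on states, the flow equation gives $\gamma\,\mathbb E_d[P_\pi U^2]\le\mathbb E_dU^2$. By Jensen's inequality, $\|\gamma P_\pi U\|_d\le\sqrt\gamma\|U\|_d$. Now
$$y_{i,f'}-y_{i,f}=\gamma P_\pi(V_{f_i'}-V_{f_i})+(T_i^{\pi'}f_i'-T_i^\pi f_i').$$
By Lemma 1 and Assumption 1(a), its norm is at most $\sqrt\gamma\|\bar g_i\|_d+b\|\sigma_i\|_d+\varepsilon_i\Delta$. Lemmas 3 and 4 then give
$$\|z_i\|_d\le\sqrt\gamma\|\bar g_i\|_d+b\|\sigma_i\|_d+(1+9\theta)\big(\varepsilon_i+C\eta_i+2C\|z_i\|_\infty\big)v.$$
If all residuals vanish, then $z_i=y_{i,f'}-y_{i,f}$, and this bound holds without Assumption 1(b).

Take the Euclidean norm over $i$ and use $b\le\theta\sqrt h$. With
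$$G=\theta+(1+9\theta)\big(\Gamma+2C\|z\|_\infty/h\big),$$
we obtain from Cauchy–Schwarz and (4) that
$$\|z\|_d\le\sqrt\gamma\,\|\bar g\|_d+G\sqrt h\,\|\sigma\|_d\le\sqrt{\gamma+hG^2}\,\|g\|_d.\tag{5}$$
Since $\|z\|_\infty\le2nR$, the quantity $G$ is bounded. So $\|z\|_d\to0$ as $b\to0$, and Assumption 2 shows that $F$ is continuous.

Now let $\Gamma<1$ and $b\le r_0$. Since $r_0\le\omega$, we have $\theta\le(1-\Gamma)/100$. We apply (5) twice. First, $\|z\|_\infty\le2nR$ gives $G\le L$. Hence $\|z\|_d\le Lb\le\psi(\omega)$, and so $\|z\|_\infty\le\omega$. With this better bound,
$$G\le\Gamma+\frac{1-\Gamma}{50}+10\theta\le\frac{1+\Gamma}2.$$
Therefore $\gamma+hG^2\le\gamma+hG\le1-2\kappa\le(1-\kappa)^2$. ∎

### A.3 Uniqueness and Convergence

Define $F^j(f)=(1-j/J)f^0+(j/J)F(f)$ for $0\le j\le J$. The maps $F$ and $F^j$ send the compact convex set $\mathcal F$ continuously into itself. Each has a fixed point by Brouwer's theorem. The argument for $F$ does not use $\Gamma<1$, which proves existence. Assume $\Gamma<1$ from now on.

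**Lemma 6.** *Each $F^j$ has exactly one fixed point $f^{(j)}$, and $\|f^{(j)}-f^{(j-1)}\|_\infty\le r_1/2$ for $j\ge1$.*

*Proof.* Let $f$ be any fixed point of $F^j$ with $j\ge1$. Consider the compact convex set
$$\mathcal B=\{u\in\mathcal F:\|u-f\|_{d_f}\le r_2\}.$$
Every $u\in\mathcal B$ satisfies $\|u-f\|_\infty\le r_1/2\le r_0$. By Lemma 5,
$$\|F^{j-1}(u)-f\|_{d_f}\le\frac{2nR}J+\|F^j(u)-F^j(f)\|_{d_f}\le\kappa r_2+(1-\kappa)r_2.$$
Thus $F^{j-1}$ maps $\mathcal B$ into itself, and has a fixed point within $r_1/2$ of $f$ in the supremum norm.

The map $F^0$ is constant, so its fixed point is unique. Suppose that of $F^{j-1}$ is unique. Then any two fixed points $f,f'$ of $F^j$ are within $r_1/2$ of it, and hence within $r_1\le r_0$ of each other. Lemma 5 forces $\|f-f'\|_{d_f}=0$, and Assumption 2 gives $f=f'$. ∎

Since $F^J=F$, part 1 of the theorem follows, with $f^\star=f^{(J)}$.

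For part 2, we show by induction that stage $j$ ends within $\min\{r_1/2,\delta\}$ of $f^{(j)}$ in the supremum norm. This holds for $j=0$, because $f^{(0)}=f^0$. Let $E_k$ be the $\|\cdot\|_{d_{f^{(j)}}}$-distance from $f^{(j)}$ after $k$ steps of stage $j$. The induction hypothesis and Lemma 6 give $E_0\le r_1$. Whenever $E_k\le r_1$, the iterate is within $r_0$ of $f^{(j)}$ in the supremum norm. Lemma 5, centered at $f^{(j)}$, then gives
$$E_{k+1}\le(1-\kappa)E_k+\kappa r_3/2\le r_1.$$
Hence $E_N\le e^{-\kappa N}r_1+r_3/2\le r_3$. Assumption 2 completes the induction.

The same recursion at $j=J$, without the error term, proves part 3. ∎

## B PROOF OF THEOREM 2

Write $V=V_{f_i^\star}$ and $c=\tau_i\log|A_i|+2\xi\|f_i^\star\|_\infty$. The variational formula for log-sum-exp gives
$$\max_af_i^\star(s,a)-c\ \le\ V(s)\ \le\ \mathbb E_{a\sim\pi_{f_i^\star}(\cdot|s)}f_i^\star(s,a).$$
In the frozen MDP, the one-step backup of $V$ is $\bar y_i$, which is within $\zeta_i$ of $f_i^\star$. Let $\mathcal T^*$ and $\mathcal T^\pi$ be the unregularized Bellman operators for optimality and for $\pi=\pi_{f_i^\star}$. Then
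$$\mathcal T^*V\le V+\zeta_i+c,\qquad\mathcal T^\pi V\ge V-\zeta_i.$$
Iterating these monotone operators gives $V^*\le V+(\zeta_i+c)/h$ and $V^\pi\ge V-\zeta_i/h$. Subtracting proves the theorem. ∎

## C PROOF OF THEOREM 3

We use the standard fast-rate argument for convex classes (Lee et al., 1998). Fix a learner and a deployment, and condition on the past. Let $u^*=F_i(f)$, $e=e_0/\sqrt n$ and $Y=r_i+\gamma V_{f_i}(s')$, so that $|Y|\le2R$. For $u\in\mathcal F_i$, define
$$W_u=(u-Y)^2-(u^*-Y)^2,\qquad\mu_u=\mathbb EW_u.$$
The map $u\mapsto W_u$ is pointwise $6R$-Lipschitz, and convexity gives $\mu_u\ge\|u-u^*\|_{d_f}^2$. Therefore $|W_u|\le12R^2$ and $\mathbb EW_u^2\le36R^2\mu_u$. Bernstein's inequality for the empirical mean $\widehat{\mathbb E}$ gives
$$\Pr\big(\widehat{\mathbb E}W_u\le\mu_u/3\big)\le\exp\big(-m\mu_u/(186R^2)\big).$$

Suppose $\|\hat u_i-u^*\|_{d_f}>e$. Then $\mu_{\hat u_i}>e^2$, while $\widehat{\mathbb E}W_{\hat u_i}\le0$. The nearest net point $u$ therefore satisfies
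$$\mu_u\ge3e^2/4\qquad\text{and}\qquad\widehat{\mathbb E}W_u\le e^2/4\le\mu_u/3.$$
This has probability at most $\mathcal N\exp(-me^2/(248R^2))\le\delta_0/(nJN)$.

Take a union bound over learners and deployments. With probability at least $1-\delta_0$, every estimate satisfies $\|\hat u-F(f)\|_{d_f}\le e_0$. Assumption 2 gives $\|\hat u-F(f)\|_\infty\le\kappa r_3/2$, and Theorem 1 applies. ∎

## D PROOF OF THEOREM 4

### D.1 From Circuits to Cubic Equations

An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node so that the following conditions hold.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

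Finding a solution is PPAD-complete (Deligkas et al., 2022).

We may assume that each node is used as an input at most once. To arrange this, give each of its uses a separate leaf of a tree of PURIFY gates. The tree copies the values $0$ and $1$, so a solution of the new instance restricts to a solution of the old one.

For each node $v$, introduce two real variables $x_{v'}$ and $x_v$. Let $D$ be the total number of variables. Attach an affine function to each variable as follows.

- For every node, $\ell_v(x)=x_{v'}$.
- For a NOR gate with inputs $j,k$ and output $v$, $\ell_{v'}(x)=-(x_j+x_k+3/4)/3$.
- For a PURIFY gate with input $j$ and outputs $v_1,v_2$, $\ell_{v_1'}(x)=(x_j+1/4)/3$ and $\ell_{v_2'}(x)=(x_j-1/4)/3$.

Index the variables by $[D]$ and write $\ell_u(x)=\sum_v\Lambda_{uv}x_v+b_u$. For every $u$,
$$\sum_v|\Lambda_{uv}|+|b_u|\le1,\qquad\sum_v|\Lambda_{vu}|\le1.\tag{6}$$

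**Lemma 7.** *Let $H$ be odd, increasing, and convex on $[0,\infty)$. Suppose $H(x)\le x^3$ for $x\ge0$ and $H(1.01)>1.02$. If $|H(x_u)-\ell_u(x)|\le0.01$ for all $u$, then the following assignment solves the circuit: give node $v$ the value $1$ if $x_v\ge1/2$, the value $0$ if $x_v\le-1/2$, and $\bot$ otherwise.*

*Proof.* Let $X=\max_u|x_u|$. If $X\ge1.01$, convexity gives $H(X)>1.02X/1.01\ge X+0.01$, while (6) gives $|\ell_u(x)|\le X$ for all $u$. This is a contradiction, so $X<1.01$.

Suppose $\ell_{v'}(x)\ge0.08$. Then $x_{v'}\ge0.07^{1/3}>0.41$, and so $x_v\ge0.4^{1/3}>1/2$. Symmetrically, $\ell_{v'}(x)\le-0.08$ implies $x_v\le-1/2$.

At a NOR gate, two inputs with value $0$ give $\ell_{v'}\ge1/12$. An input with value $1$ gives $\ell_{v'}\le-(0.5-1.01+0.75)/3=-0.08$.

At a PURIFY gate, $x_j\ge0$ forces $v_1$ to be $1$, and $x_j\le0$ forces $v_2$ to be $0$. If $|x_j|\ge1/2$, both affine functions have the sign of $x_j$ and magnitude at least $1/12$, so both outputs copy the input. ∎

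### D.2 The Environment

Since $\sum_i(\varepsilon_i+\eta_i)^2>h^2$ and rational points are dense in the unit sphere, there is a rational unit vector $c\in\mathbb R^n$ with $0<hc_i<\varepsilon_i+\eta_i$ for all $i$. Let $\bar c=\sum_ic_i^4$. For a small rational $\lambda\in(0,1/10]$, set
$$p=\frac{h\bar c\lambda^2}{3(\gamma-\bar c\lambda^2)},\qquad G=h+3p,\qquad\alpha_i=\frac{Gc_i\eta_i}{\varepsilon_i+\eta_i},\qquad\beta_i=\frac{Gc_i\varepsilon_i}{\varepsilon_i+\eta_i}.$$
These satisfy
$$\alpha_i+\beta_i=Gc_i,\qquad G\bar c\lambda^2/3=p\gamma.\tag{7}$$
As $\lambda\to0$, we have $p\to0$, each $\alpha_i$ tends to a limit strictly below $\eta_i$, and eventually $\beta_i\le\varepsilon_i$. We take $\lambda$ small enough that $0<3p\le h$ and $\beta_i\le\varepsilon_i$, and impose one further smallness condition below. The choice does not depend on the circuit.

Each learner has actions $\pm1$. Let $\mathbf e_u$ be the standard basis vectors of $\mathbb R^D$, and put
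$$q_u=3-\sum_v|\Lambda_{uv}|-\gamma\sum_v|\Lambda_{vu}|\in[1,3].$$
There is an absorbing terminal state with feature $0$ and reward $0$. For each $u\in[D]$ we add the following states. Starting weights not mentioned are zero.

1. **A choice state** $o_u$ has starting weight $1$. The joint action $a$ leads to an absorbing state $o_{u,a}$. At $(o_u,a)$, and at $o_{u,a}$ under every action, learner $i$ has feature $a_i\mathbf e_u$ and reward
$$a_i\big(\alpha_i\langle c,a\rangle+\beta_i\langle c,\mu_u\rangle\big).$$
Here $\mu_u\in[-1,1]^n$ is the mean joint action of the deployed policy at $o_u$.
2. **A link state**, for each $v$ with $\Lambda_{uv}\ne0$, has starting weight $p|\Lambda_{uv}|/h$ and feature $\mathbf e_u$. It leads to a state with feature $\mathrm{sign}(\Lambda_{uv})\mathbf e_v$, which leads to the terminal state. Both rewards are zero.
3. **A bias state** has starting weight $pq_u/h$, feature $\mathbf e_u$, and reward $\gamma\lambda c_ib_u/q_u$ for learner $i$. It leads to the terminal state.

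The distribution $\rho$ is proportional to the starting weights. Their sum $Z$ is at most $D(1+3p/h)\le2D$. Learner $i$ uses linear functions with parameters $w_{i,u}\in[-2n,2n]$. We write $w_u=(w_{1,u},\dots,w_{n,u})$ and identify a profile with its parameters. Since $n$ is fixed, the instance has polynomial size.

### D.3 The Retraining Map

At a choice state, $\mu_u=\tanh w_u$ coordinatewise. At every other state, a learner's two actions have the same feature. Its policy there is uniform, and its soft value is the common $Q$-value.

After multiplication by $Z$, the occupancy masses are as follows. The choice state $o_u$ and its absorbing states have total mass $1$. The two states of a link have masses $p|\Lambda_{uv}|$ and $\gamma p|\Lambda_{uv}|$. The bias state has mass $pq_u$. By the choice of $q_u$, the pairs with feature $\pm\mathbf e_u$ have total mass $1+3p$ under every policy.

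The least-squares coefficient of $\mathbf e_u$ is the mean, over these pairs, of the target multiplied by the sign of the feature. On the choice and absorbing states, this signed target is
$$\alpha_i\langle c,a\rangle+\beta_i\langle c,\mu_u\rangle+\gamma w_{i,u},\qquad a\sim\pi(\cdot|o_u).\tag{8}$$
Adding the link and bias contributions and using (7), we get
$$(1+3p)F(w)_u=G\langle c,\tanh w_u\rangle\,c+\gamma w_u+p\gamma\Big(\sum_v\Lambda_{uv}w_v+\lambda b_uc\Big).\tag{9}$$
By (6), each entry on the right has magnitude at most $G\sqrt n+2n\gamma+2np<2n(1+3p)$. The box constraint is thus inactive, and (9) is the retraining map. We now check the remaining promises.

*Coverage.* The feature covariance is $(1+3p)Z^{-1}I\succeq I/(2D)$. So Assumption 2 holds with $\psi(x)=x/\sqrt{2nD}$.

*Approximation error.* The square of any linear function is constant on the pairs with feature $\pm\mathbf e_u$, and is zero at the terminal state. It therefore suffices to bound the conditional variance of the signed target on each such set. The learners act independently, so $\mathrm{Var}\langle c,a\rangle\le1$, and (8) has variance at most $\alpha_i^2$. The other pairs have conditional mass at most $3p$, and all targets are bounded by a constant depending only on $n$. The conditional variance is thus at most $\alpha_i^2+O_n(p)$. This is at most $\eta_i^2$ for small enough $\lambda$, which we now fix.

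*Sensitivity.* The ratio of the occupancy measures of $\pi'$ and $\pi$ equals $\pi'(a|o_u)/\pi(a|o_u)$ at $(o_u,a)$ and at $o_{u,a}$, and equals $1$ elsewhere. Apply (1) to $\langle c,a-\mu_u\rangle$. This gives
$$\|r_{i,\pi'}-r_{i,\pi}\|_{d_f}^2=\frac{\beta_i^2}Z\sum_u\langle c,\mu_u'-\mu_u\rangle^2\le\frac{\beta_i^2}Z\sum_u\chi^2\big(\pi'(\cdot|o_u)\|\pi(\cdot|o_u)\big)=\beta_i^2\Delta^2.$$
Since $\beta_i\le\varepsilon_i$ and transitions are fixed, Assumption 1 holds.

### D.4 Decoding a Stable Solution

Suppose $\|F(w)-w\|_\infty\le\delta$. Then $|F(w)_u-w_u|\le\delta$ in Euclidean norm for every $u$. Decompose $w_u=\lambda x_uc+w_u^\perp$ with $w_u^\perp\perp c$.

By (6) and (9), the component of $F(w)_u$ orthogonal to $c$ has norm at most $\gamma\max_v|w_v^\perp|$. Therefore
$$\max_u|w_u^\perp|\le\delta/h.$$
Define
$$H(x)=\frac3{\bar c\lambda^3}\sum_ic_i\big(\lambda c_ix-\tanh(\lambda c_ix)\big).$$
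Take the inner product of (9) with $c$, and use $1+3p-\gamma=G$ together with (7). We obtain
$$(1+3p)\langle c,F(w)_u-w_u\rangle=p\gamma\lambda\big(\ell_u(x)-H(x_u)\big)+G\big\langle c,\tanh w_u-\tanh(\lambda x_uc)\big\rangle.\tag{10}$$
Since $\tanh$ is $1$-Lipschitz, the last term has magnitude at most $G\delta/h$. Choose the constant
$$\delta=\frac{p\gamma\lambda}{100\,(1+3p+G/h)}.$$
Then $|H(x_u)-\ell_u(x)|\le0.01$ for every $u$.

The function $y-\tanh y$ is odd and increasing. For $y\ge0$ it is convex and lies between $y^3/3-2y^5/15$ and $y^3/3$. Hence $H$ is odd, increasing and convex on $[0,\infty)$, and
$$x^3-\tfrac25\lambda^2x^5\le H(x)\le x^3\qquad(x\ge0).$$
As $\lambda\le1/10$, we have $H(1.01)>1.02$. Lemma 7 now turns $w$ into a solution of the circuit, which proves the first hardness claim.

The map (9) is Lipschitz in $\|\cdot\|_\infty$ with a constant depending only on $n$. A point close enough to a stable solution therefore has residual at most $\delta$. Reducing $\delta$ by a constant factor proves the second hardness claim.

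Finally, apply the construction with $D=1$ and $\ell_1(x)=x$, which satisfies (6). We have $H(1)\le1$ and $H(1.01)>1.01$, so $H(x)=x$ has a solution $x^*\in[1,1.01)$. By (9) and (10), the three profiles $w_1=0$ and $w_1=\pm\lambda x^*c$ are stable. ∎
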